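# Systems of Finite Nonlinear Rank Are Products of Powers of Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamical system has a linear predictive state representation (PSR) exactly when the entries of its system-dynamics matrix are inner products of finite-dimensional history and test vectors. We determine what happens when the inner product is replaced by any positive, continuous, subanalytic function of bounded vectors, such as a neural network. No state update, stationarity or rate of forgetting is assumed. We prove that trajectories can be cut into blocks at a fixed marker word so that the probability of every sequence of blocks is, within a constant factor, $r_1^{\alpha_1}\cdots r_k^{\alpha_k}\exp(s/r_0)$, where the $r_j$ and $s$ are computed by finite-dimensional linear models. We also prove a converse. With one state variable only two families occur. Finally, we give two nonlinear PSRs with a single core test. One has such a factorization but infinite linear dimension, and the other has no such factorization in any dimension.

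## 1 Introduction

A model of a dynamical system summarizes the past in order to predict the future. PSRs (Littman, Sutton, & Singh, 2001) and observable operator models (Jaeger, 2000) use predictions as the summary. Singh, James, and Rudary (2004) derived the linear theory from one assumption: the system-dynamics matrix $\mathcal D$, which lists the prediction of every test at every history, has finite rank. Core tests, the state update and a formula for all probabilities follow from it. They also showed that nonlinear models can be much smaller, and proposed developing general nonlinear models directly from $\mathcal D$.

Many nonlinear models have since been built by choosing a functional form. Examples are the deterministic PSRs of Rudary and Singh (2004), exponential-family PSRs (Wingate & Singh, 2007), kernel PSRs (Boots, Gordon, & Gretton, 2013) and models of low logit rank (Golowich, Liu, & Shetty, 2025). Contrastive predictive coding (van den Oord, Li, & Vinyals, 2018) fits likelihood ratios by a function of a past embedding and a future embedding. This work does not tell us which forms are possible. Necessary conditions are known for finite-dimensional filters (Sawitzki, 1981; Ferrante & Runggaldier, 1990), in the spirit of the Koopman–Pitman–Darmois theorem, but they rely on continuous observations.

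In this paper we find the possible forms. Suppose that

$$p(t|h)=p(t)\,F(x_h,y_t),$$

where $x_h$ and $y_t$ are arbitrary bounded vectors and $F$ is positive, continuous and subanalytic. Two cases are elementary. If $F$ is bilinear, then $p$ has a linear model. If $\log F$ is bilinear, then $\log p$ has one. We prove that every other choice of $F$ leads to a combination of linear models: on sequences of blocks,

$$\log p(w)=\sum_{j=1}^k\alpha_j\log r_j(w)+\frac{s(w)}{r_0(w)}+O(1),$$

where the $r_j$ and $s$ are computed by products of matrices. The bounded term comes only from the two ends of the word, and Theorem 9 gives an exact identity. As in the linear theory, the core tests and the state update are derived from the matrix.

Measures with weights $\|M_w\|^\alpha$ are known in ergodic theory as matrix Gibbs states (Feng & Lau, 2002; Piraino, 2018), and our converse uses the standard transfer-operator construction (Ruelle, 1978). What is new is that the form above is necessary. The proof borrows a principle from the rigidity theory of Anosov systems: a geometric structure preserved by sufficiently rich dynamics is locally homogeneous (Gromov, 1988; Benoist, Foulon, & Labourie, 1992). Here no manifold or smooth dynamics is given, so we construct both and prove homogeneity directly.

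## 2 The Nonlinear Rank of the System-Dynamics Matrix

Let $\Sigma=\mathcal A\times\mathcal O$ be the finite set of action-observation pairs. Histories and tests are words over $\Sigma$, and $\phi$ is the empty word. A system is a function $p$ on words with $p(\phi)=1$ and $\sum_o p(wao)=p(w)$ for all $w$ and $a$. We assume $p>0$ throughout. The system-dynamics matrix is $\mathcal D(h,t)=p(t|h)=p(ht)/p(h)$.

For a function $f$ on words, put $\partial f(h,t)=f(ht)-f(h)-f(t)$. Then

$$\partial f(hw,t)+\partial f(h,w)=\partial f(h,wt)+\partial f(w,t).\tag{1}$$

We write $I=\partial\log p$, so that $I(h,t)=\log\big(p(t|h)/p(t)\big)$.

Call a set or function *tame* if it is globally subanalytic. This means that it is first-order definable from polynomials and from analytic functions restricted to compact cubes. A feed-forward network with ReLU, sigmoid, tanh or softmax units is tame on any cube.

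**Definition** The *nonlinear rank* of $\mathcal D$ is the least $m$ for which there are an integer $m'$, points $x_h\in[0,1]^m$ and $y_t\in[0,1]^{m'}$, and a continuous tame function $F>0$ on $[0,1]^{m+m'}$, such that

$$\mathcal D(h,t)=p(t)\,F(x_h,y_t)\quad\text{for all }h,t.$$

If there is no such $m$, the nonlinear rank is infinite.

The factor $p(t)$ only normalizes the columns. Some regularity beyond continuity is needed, since otherwise the digits of one coordinate could encode all the others. Finite nonlinear rank forces $I$ to be bounded, so this is a theory of noisy systems.

The *nonlinear dimension* of Singh et al. counts the tests whose predictions form a sufficient statistic, and allows an unrelated decoder $f_t$ for every test. Nonlinear rank asks that the decoders be specified by finitely many parameters, as they are by the weight vectors of a linear PSR. It places no condition on how $x_h$ is obtained. Section 6 compares the two notions.

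To show that the nonlinear rank is finite, it suffices to write $I(h,t)$ as a function of bounded vectors $(x_h,y_t)$ that is analytic near their closure. A semialgebraic cutoff extends such a function to a cube.

We use the following facts (van den Dries & Miller, 1996).

- Images and closures of tame sets are tame, and closure preserves dimension. A tame subset of $\mathbb R^d$ has dimension $d$ exactly when it has interior.
- A tame set of dimension $d$ is a $d$-dimensional analytic manifold outside a closed tame set of lower dimension. A tame function on a full-dimensional set is analytic outside a closed tame set of lower dimension.
- If a tame subset of a product has dimension less than $d+e$, then the points whose fiber has dimension at least $e$ form a tame set of dimension less than $d$.

For functions of two arguments, $f\equiv g$ means that $f-g$ is a function of the first argument plus a function of the second. To *center* $f$ at a point, taken as the origin, is to replace it by $f(x,y)-f(x,0)-f(0,y)+f(0,0)$.

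## 3 Models

### 3.1 Linear Models

A function $r$ from words to $\mathbb C$ is a *linear series* if the matrix $(r(ht))_{h,t}$ has finite rank. Equivalently, $r(b_1\cdots b_n)=\ell^{T}M_{b_1}\cdots M_{b_n}\ell'$ for fixed vectors and matrices (Carlyle & Paz, 1971). The alphabet may be infinite.

A system has a linear PSR exactly when $p$ is a linear series. A POMDP whose parameters are all positive has finite nonlinear rank. Take $x_h$ to be the belief state and $y_t$ the vector with entries $p(t|s_i)/p(t)$, which are bounded above and away from zero.

### 3.2 Power Products

Call a nowhere-zero linear series $r$ with $r(\phi)=1$ *stable* if the ratios

$$\rho(h,t)=\frac{r(ht)}{r(h)r(t)}$$

lie in a compact subset of the open right half-plane. Their principal logarithms satisfy Equation 1, because the imaginary parts are less than $\pi/2$ in absolute value. Hence a choice of $\log r$ on single letters extends uniquely to all words with $\partial\log r=\operatorname{Log}\rho$.

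**Definition** A *power product* is a function $e^{\Lambda}$, where $\Lambda$ is real-valued and

$$\Lambda=\sum_{j=1}^k\alpha_j\log r_j+\frac{s}{r_0}.\tag{2}$$

Here $r_0,\dots,r_k$ are stable linear series, the $\alpha_j$ are complex numbers, and $s$ is a linear series such that $s(\phi)=0$ and $\partial(s/r_0)$ is bounded.

Products of real powers of positive HMMs are examples. So is the chain with exponentially decaying interactions, $\Lambda(o_1\cdots o_n)=\sum_{i<j}2^{i-j}o_io_j$, for which $\Lambda$ is itself a linear series.

**Theorem 1** *Let $e^\Lambda$ be a power product over a finite or countable alphabet, with $\sum_b e^{\Lambda(b)}<\infty$. There are an uncontrolled system $p$ of finite nonlinear rank over this alphabet and a constant $\kappa$ such that $\log p(w)=\Lambda(w)-\kappa|w|+O(1)$.*

**Proof** Put $g=s/r_0$. The matrices $\rho_j$ and

$$\sigma(h,t)=\rho_0(h,t)\,\partial g(h,t)=\frac{s(ht)}{r_0(h)r_0(t)}-\big(g(h)+g(t)\big)\rho_0(h,t)$$

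are bounded and have finite rank. Choose a finite set of tests that contains a column basis for each of them. Let $x_h$ list the entries of all these matrices in row $h$ at these tests. Then $\rho_j(h,t)$ and $\sigma(h,t)$ are linear forms in $x_h$. Their coefficients $y_t$ are bounded, because they are fixed linear functions of finitely many entries of column $t$. Thus $\partial\Lambda(h,t)=\Psi(x_h,y_t)$, with $\Psi$ analytic near the closure of the set of pairs.

Let $\mathcal C$ be the closed convex hull, in the supremum norm, of the functions $H_t(h)=e^{\partial\Lambda(h,t)}$. It is compact. Each member has the form $\int e^{\Psi(x_h,y)}d\nu(y)$, so it is a positive analytic function of $x_h$, equal to 1 at $h=\phi$. The bounded operator

$$\mathcal LH(h)=\sum_be^{\Lambda(hb)-\Lambda(h)}H(hb)$$

satisfies $\mathcal LH_t=\sum_be^{\Lambda(bt)-\Lambda(t)}H_{bt}$. So $H\mapsto\mathcal LH/\mathcal LH(\phi)$ maps $\mathcal C$ continuously to itself. Schauder's theorem gives $H\in\mathcal C$ with $\mathcal LH=e^\kappa H$.

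Then $p(w)=e^{\Lambda(w)-\kappa|w|}H(w)$ is a system, and

$$I(h,t)=\Psi(x_h,y_t)+\log H(ht)-\log H(h)-\log H(t).$$

Apply Equation 1 to $\log r_j$ and $g$. It expresses $x_{ht}$ analytically in terms of $x_h$ and the bounded vectors $x_t$, $y_t$ and $y_{tv}$, where $v$ ranges over the chosen tests. Hence the nonlinear rank is finite. □

### 3.3 Resets and Blocks

Let $G$ be any analytic function on $[0,1]$ with values in $[2/3,1]$ and $G(1)=1$. Consider the binary system with $p(0^j)=2^{-j}G(2^{-j})$ that restarts after every 1. Put $G_1(x)=G(x)-G(x/2)/2$. If $h$ has $i$ trailing zeros and $t$ has $j$ leading zeros, set $x=2^{-i}$ and $y=2^{-j}$. Then $p(t|h)/p(t)$ equals

$$\frac{G_1(xy)}{G(x)G_1(y)}\quad\text{or}\quad\frac{G(xy)}{G(x)G(y)},$$

according to whether $t$ contains a 1 or not. The nonlinear rank is at most one, yet the system contains an arbitrary analytic function. A structure theorem must therefore leave room for arbitrary behavior that is later erased.

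Given a nonempty *marker* word $z$, a *block* is a word that ends with its first occurrence of $z$. Let $\mathcal B_z$ be the set of blocks. No block is a proper prefix of another, so we can treat $\mathcal B_z$ as an alphabet.

If $I$ is bounded, then $p(z|h)$ is bounded away from zero. So under a policy whose action probabilities are bounded away from zero, almost every trajectory is a sequence of blocks, and their lengths have exponential tails.

## 4 Deriving Power Products from the Matrix

Throughout this section, $\mathcal D$ has finite nonlinear rank $m$.

### 4.1 Forgetting

Give histories the pseudometric $\sup_t|I(h,t)-I(h',t)|$, and give tests the pseudometric $\sup_h|I(h,t)-I(h,t')|$. Both are totally bounded, because $\log F$ is uniformly continuous. Let $\mathcal H$ and $\mathcal T$ be their compact completions.

By Equation 1, the maps $h\mapsto hw$ and $t\mapsto wt$ are 2-Lipschitz. These maps, the function $I$ and Equation 1 all extend to the completions. Define

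$$\epsilon(w)=\sup_{h,t}|I(hw,t)-I(w,t)|=\sup_{h,t}|I(h,wt)-I(h,w)|.$$

The sets $\mathcal Hw$ and $w\mathcal T$ lie within distance $\epsilon(w)$ of $w$. It follows that $\epsilon(vw)$ and $\epsilon(wv)$ are at most $2\epsilon(w)$.

The next lemma is a form of merging of opinions (Blackwell & Dubins, 1962).

**Lemma 2** $\inf_w\epsilon(w)=0$.

**Proof** Let $w_n$ be the first $n$ steps under uniformly random actions. For a word $h$, the ratio $p(w_n|h)/p(w_n)$ is a martingale, bounded above and away from zero. So $I(h,w_n)$ converges in $L^1$. Given $w_n$, a fixed word $t$ comes next with probability at least some $c_t>0$. Therefore

$$c_t\,E|I(h,w_nt)-I(h,w_n)|\le E|I(h,w_{n+|t|})-I(h,w_n)|\to0.$$

The function $I(h,wt)-I(h,w)$ is 2-Lipschitz in $h$ and in $t$, for every $w$. Taking finite nets gives $E\,\epsilon(w_n)\to0$. □

Let $\mathcal H_0\subset\mathcal H$ and $\mathcal T_0\subset\mathcal T$ be the sets of limits of sequences of words $w_n$ with $\epsilon(w_n)\to0$. They are nonempty and compact, and $\mathcal H_0w\subset\mathcal H_0$ and $w\mathcal T_0\subset\mathcal T_0$. They have the following recurrence property.

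**(R)** Every neighborhood of a point of $\mathcal H_0$ contains $\mathcal Hv$ for some word $v$. Every neighborhood of a point of $\mathcal T_0$ contains some $v\mathcal T$.

### 4.2 Core Tests

Call a subset of a $d$-dimensional tame set *thick* if it lies in no tame set of dimension less than $d$. An analytic function on an open ball that vanishes on a compact thick subset is zero.

**Lemma 3** *There are integers $d\le m$ and $e$, and points $t_0,\dots,t_d\in\mathcal T_0$ and $h_0,\dots,h_e\in\mathcal H_0$, with the following property. Put*

$$\xi(h)=\big(I(h,t_i)-I(h,t_0)\big)_{i=1}^d,\qquad \eta(t)=\big(I(h_j,t)-I(h_0,t)\big)_{j=1}^e.$$

*There are words $u,u'$, open balls $X\subset\mathbb R^d$ and $Y\subset\mathbb R^e$, and a real function $\Phi$ analytic near $\bar X\times\bar Y$, such that:*

*(a) $\xi(\mathcal H_0u)\subset X$, $\eta(u'\mathcal T_0)\subset Y$, and $I(h,t)\equiv\Phi(\xi(h),\eta(t))$ on $\mathcal H_0u\times u'\mathcal T_0$.*

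*(b) For every word $v$, the sets $\xi(\mathcal H_0vu)$ and $\eta(u'v\mathcal T_0)$ are thick.*

*(c) At every $x\in X$, the covectors $d_x\Phi(x,y)-d_x\Phi(x,y')$ span the cotangent space as $y,y'$ range over any nonempty open subset of $Y$. The same holds with $X$ and $Y$ exchanged.*

The state $\xi$ thus consists of at most $m$ limits of log-ratios of predictions, although the given vectors $x_h$ had no such interpretation.

**Proof** A *chart* consists of words $u,u'$, compact tame sets $X,Y$, a continuous tame function $\Phi$ on $X\times Y$, and compact sets $C\subset\mathcal H_0\times X$ and $C'\subset\mathcal T_0\times Y$. We require that $C$ and $C'$ project onto $\mathcal H_0$ and $\mathcal T_0$, and that

$$I(hu,u't)\equiv\Phi(x,y)\qquad\text{for }(h,x)\in C,\ (t,y)\in C'.$$

The *supports* of the chart are the projections $K\subset X$ and $K'\subset Y$ of $C$ and $C'$.

A chart exists. Take empty words and $\Phi=\log F$, and restrict the closures of $\{(h,x_h)\}$ and $\{(t,y_t)\}$ to $\mathcal H_0$ and $\mathcal T_0$. Among charts with $\dim X\le m$, choose one minimizing $\dim X+\dim Y$, and let its dimensions be $d$ and $e$. Call any chart with these dimensions minimal.

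The supports of a minimal chart are thick, since otherwise we could replace $X$ or $Y$ by a compact tame set of lower dimension. For any word $v$, we get another minimal chart by replacing

$$u\ \text{ by }\ vu\qquad\text{and}\qquad C\ \text{ by }\ \{(h,x):h\in\mathcal H_0,\ (hv,x)\in C\}.\tag{3}$$

There is a symmetric operation on tests.

*Localization.* Take a minimal chart and a closed tame set $B\subset X\times Y$ of dimension less than $d+e$. We claim that there is a point outside $B$ for which every compact tame product neighborhood $X_1\times Y_1$ carries a minimal chart, with the same $\Phi$ and with supports in its interior.

By compactness and Zorn's lemma, shrink $C$ and $C'$ until no proper compact subset projects onto $\mathcal H_0$ or $\mathcal T_0$. The supports are still thick. So there is $x\in K$ whose fiber in $B$ has dimension less than $e$, and there is $y\in K'$ outside that fiber.

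Given a neighborhood $X_1$ of $x$, the set $C\setminus(\mathcal H_0\times\operatorname{int}X_1)$ is a proper compact subset of $C$. Its projection therefore misses a nonempty open subset of $\mathcal H_0$. By (R), that subset contains some $\mathcal H_0v$. Operation (3) now moves the support into $\operatorname{int}X_1$. Doing the same for $Y_1$ proves the claim.

We localize three times. First, avoid the singular sets of $X$ and $Y$, and reparametrize so that both are closed balls. Second, arrange that $\Phi$ is analytic near $X\times Y$.

For the third step, let $d_1$ be the maximum over $x$ of the dimension spanned by the covectors in (c), with $y,y'\in Y$. It is attained outside the zero set of a nonzero analytic minor. Avoid that zero set and the corresponding one in $Y$, and let $(x,y)$ be the point obtained.

Since $K'$ is thick, the span at $x$ is already attained with $y,y'\in K'$. Choose $y_0,\dots,y_{d_1}\in K'$ so that the functions $g_i=\Phi(\cdot,y_i)-\Phi(\cdot,y_0)$ have independent differentials at $x$. Complete them to local coordinates. On a small coordinate ball, every $\Phi(\cdot,y')-\Phi(\cdot,y_0)$ depends only on $g_1,\dots,g_{d_1}$. Localizing and projecting gives a chart whose first dimension is $d_1$. Hence $d_1=d$.

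Choose $(t_i',y_i)\in C'$ and put $t_i=u't_i'$. For $(h,x')\in C$ we have $g_i(x')=\xi_i(hu)+c_i$, with constants $c_i$. Use $g_i-c_i$ as coordinates near $x$, do the same near $y$, and localize to balls in these coordinates. This gives (a). Operation (3) gives (b). The covectors $dg_i$ span at every point of the new ball, and analyticity in $y,y'$ then gives (c). □

If $d=0$ or $e=0$, then (c) forces both to vanish. In that case the centered $\Phi$ is zero and the next four lemmas are trivial.

### 4.3 State Updates

Replacing $u$ by $vu$ preserves Lemma 3, with the same $X$, $Y$ and $\Phi$. So we may take $u$ nonempty and $\epsilon(u)$ as small as we like. Let $S=u'\Sigma^*u$, which is closed under concatenation. Put $K=\xi(\mathcal H_0u)$ and $K'=\eta(u'\mathcal T_0)$.

**Lemma 4** *If $\epsilon(u)$ is small enough, then every $w\in S$ has analytic $\frac12$-contractions $T_w:\bar X\to X$ and $U_w:\bar Y\to Y$ such that*

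$$T_w\xi(h)=\xi(hw),\qquad U_w\eta(t)=\eta(wt)\qquad(h\in\mathcal H_0u,\ t\in u'\mathcal T_0).$$

*They satisfy $T_{wv}=T_vT_w$, $U_{wv}=U_wU_v$ and*

$$\Phi(T_wx,y)\equiv\Phi(x,U_wy).\tag{4}$$

*Their derivatives are invertible on $X$ and $Y$. The pairs formed by the fixed points of $T_w$ and $U_w$, for $w\in S$, are a dense subset of $K\times K'$.*

**Proof** By Equation 1 and Lemma 3(a),

$$\xi_i(hw)=\Phi(\xi(h),\eta(wt_i))-\Phi(\xi(h),\eta(wt_0))+c_i(w).$$

Define $T_w$ by the right side, with $x$ in place of $\xi(h)$. The points $\eta(wt_i)$ are within $O(\epsilon(u))$ of each other. So $dT_w=O(\epsilon(u))$ on $\bar X$, uniformly in $w$. Also $T_wK\subset K$, and lengthening $u$ only shrinks $K$. Hence $T_w$ is a $\frac12$-contraction into $X$ when $\epsilon(u)$ is small. The construction of $U_w$ is symmetric.

The composition rules hold on $K$ and $K'$. Equation 4 holds on $K\times K'$ by Equation 1. These identities extend by thickness.

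The tame set $U_wY$ contains $\eta(wu'\mathcal T_0)$, which is thick, so it has interior. By Lemma 3(c), the differentials in $x$ of $\Phi(x,U_wy)-\Phi(x,U_wy')$ span the cotangent space. By Equation 4 they all factor through $dT_w(x)$. So $dT_w(x)$ is invertible, and likewise $dU_w(y)$.

The fixed points lie in the compact sets $\xi(\mathcal H_0w)\subset K$ and $\eta(w\mathcal T_0)\subset K'$. Given $h\in\mathcal H_0$ and $t\in\mathcal T_0$, use (R) to choose $\mathcal Hv$ close to $h$ and $v'\mathcal T$ close to $t$. The fixed pair of $w=u'v'vu$ is then close to $(\xi(hu),\eta(u't))$. □

### 4.4 Symmetries

We next obtain continuous symmetries from the discrete identities (4). We use the Poincaré–Dulac theorem (Arnold, 1988). It concerns a holomorphic germ fixing $0$ whose eigenvalues satisfy $0<|\lambda_i|<1$. In suitable holomorphic coordinates, such a germ is a polynomial map that commutes with $\operatorname{diag}(\lambda_i)$ and whose linear part is in Jordan form.

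Given integer weights for the coordinates, let $\delta_\tau$ multiply each coordinate of weight $n$ by $\tau^n$.

**Lemma 5** *Let $w\in S$, and center $\Phi$ at the fixed pair of $w$. There are holomorphic coordinates about the two fixed points, with positive integer weights, such that*

$$\Phi(\delta_\tau x,\delta_{1/\tau}y)=\Phi(x,y)\qquad(|\tau|=1).\tag{5}$$

**Proof** Use Poincaré–Dulac coordinates for $T=T_w$ and $U=U_w$. Both sides of Equation 4 vanish when $x=0$ or $y=0$. Hence $\Phi(Tx,y)=\Phi(x,Uy)$.

Let $\mathcal P_\mu$ be the span of the monomials $x^\beta$ with $\lambda^\beta=\mu$, where $\lambda$ lists the eigenvalues of $dT(0)$. This space is finite-dimensional. Composition with $T$ preserves it and has $\mu$ as its only eigenvalue there. Define $\mathcal P'_\nu$ from $U$ in the same way.

On $\mathcal P_\mu\otimes\mathcal P'_\nu$, the operator $f\mapsto f(Tx,y)-f(x,Uy)$ has $\mu-\nu$ as its only eigenvalue. So the component of the Taylor series of $\Phi$ in this space vanishes unless $\mu=\nu$.

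The eigenvalues of $dT(0)$ and $dU(0)$ generate a finitely generated subgroup of $\mathbb C^*$. The homomorphism $-\log|\cdot|$ is positive on each of them. Approximate it by a rational-valued homomorphism and clear denominators. This gives an integer-valued homomorphism $\deg$ that is positive on each eigenvalue. Give each coordinate the degree of its eigenvalue as its weight. Every monomial of $\Phi$ then has equal weight in $x$ and in $y$. □

A *symmetry* is an analytic vector field $Z=V+W$ with complex coefficients such that $Z\Phi\equiv0$, where $V$ is a field on $X$ and $W$ is a field on $Y$. Centering $\Phi$ does not change this notion. Symmetries are closed under Lie brackets. They play a role like that of the estimation algebra in continuous-time filtering (Brockett & Clark, 1980).

**Lemma 6** *The symmetries form a finite-dimensional space $\mathfrak g$. There is a word $q\in S$ at whose fixed pair their values span $\mathbb C^{d+e}$. With the coordinates and centering of Lemma 5 for $q$, both $Z$ and $Z\Phi$ are polynomial for every $Z\in\mathfrak g$.*

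**Proof** Suppose $V+W$ is a symmetry defined only near $(x_1,y_1)$. For $y$ near $y_1$,

$$V\big(\Phi(\cdot,y)-\Phi(\cdot,y_1)\big)=-(W\Phi)(\cdot,y)+(W\Phi)(\cdot,y_1)+c(y).\tag{6}$$

The right side is a linear combination of $1$ and the functions $\partial_{y_j}\Phi(\cdot,y)$ and $\partial_{y_j}\Phi(\cdot,y_1)$. It is therefore analytic on all of $X$.

View Equation 6 as a linear system for $V(x)$, with one equation for each $y$. Its coefficients have rank $d$ at every $x$, by Lemma 3(c). The minors of order $d+1$ of the augmented system vanish near $x_1$, and hence on $X$. So $V$ extends analytically to $X$. Likewise $W$ extends to $Y$. Thus every local symmetry extends to a member of $\mathfrak g$.

Choose $d$ of these equations that are independent at one point. They determine $V$, and their right sides lie in a fixed finite-dimensional space. The same holds for $W$. So $\mathfrak g$ is finite-dimensional.

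Let $n$ be the largest dimension spanned by the values of $\mathfrak g$ at a point, and let $Z_1,\dots,Z_n$ attain it. One of their minors of order $n$ is a nonzero analytic function, so it does not vanish identically on $K\times K'$. By Lemma 4, it is nonzero at the fixed pair of some $q\in S$.

Apply Lemma 5 to $q$ and differentiate Equation 5 in $\tau$. With weights $\omega_i$ and $\omega'_j$, this gives the local symmetry

$$E=\sum_i\omega_ix_i\partial_{x_i}-\sum_j\omega_j'y_j\partial_{y_j}.$$

It extends to a member of $\mathfrak g$. By maximality of $n$, we have $E=\sum f_iZ_i$ near the origin, with analytic $f_i$. Since $E(0)=0$, every $f_i$ vanishes there. So the derivative of $E$ at the origin has rank at most $n$. That derivative is invertible, and thus $n=d+e$.

Finally, the germs at the origin of the pairs $(Z,Z\Phi)$ form a finite-dimensional space. The circle action in Equation 5 preserves it, because local symmetries extend. So only finitely many weights occur in the Taylor series of these pairs. Each monomial in them involves $x$ alone or $y$ alone, and there are finitely many such monomials of each weight. Hence the series are polynomials. □

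### 4.5 The Linear Series

Keep $q$, its coordinates and the centered $\Phi$. We use the classical description of closed rational 1-forms on $\mathbb C^n$ (Cerveau & Mattei, 1982). Such a form equals $\sum\gamma_i\,d\Pi_i/\Pi_i+dR$. Here the $\Pi_i$ are the irreducible polynomials defining its poles, the $\gamma_i$ are constants, and $R$ is rational with poles only on the $\Pi_i$.

**Lemma 7** *There are polynomials $P_0,\dots,P_k,N$ and constants $\alpha_j$ such that, on sufficiently small balls $X_1\subset X$ and $Y_1\subset Y$ about the fixed points,*

$$\Phi=\sum_{j=1}^k\alpha_j\operatorname{Log}P_j+\frac N{P_0},\qquad|P_j-1|<\tfrac12,\qquad P_j(x,0)=P_j(0,y)=1.$$

*For any such balls there is a power $\zeta$ of $q$ with the following property. For every $w\in\zeta\Sigma^*\zeta$, the maps $T_w$ and $U_w$ take values in $X_1$ and $Y_1$, and each $f=\operatorname{Log}P_j$, $0\le j\le k$, satisfies*

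$$f(T_wx,y)+f(x,U_w0)=f(x,U_wy)+f(T_w0,y).\tag{7}$$

**Proof** *The form of $\Phi$.* By Lemma 6, the first derivatives of $\Phi$ solve a linear system that has polynomial data and is nonsingular at the origin. So $d\Phi$ is rational and regular at the origin, and

$$\Phi=\sum\gamma_i\log\Pi_i+R,\qquad\Pi_i(0,0)=1.$$

The circle action preserves the poles of $d\Phi$. Since the circle is connected, it sends each $\Pi_i$ to a multiple of itself. The value at the origin shows that this multiple is 1. Thus every monomial of $\Pi_i$ has equal weight in $x$ and $y$, so $\Pi_i(x,0)=\Pi_i(0,y)=1$.

Let $\beta_1,\beta_2,\dots$ be a $\mathbb Z$-basis of the additive group generated by the $\gamma_i$. Then $\Phi=\sum\beta_l\log Q_l+R$, where each $Q_l$ is a product of integer powers of the $\Pi_i$. Write the $Q_l$ and $R$ in lowest terms, with denominators equal to 1 at the origin. Let $P_1,\dots,P_k$ be the numerators and denominators of the $Q_l$, and let $R=N/P_0$. This proves the first assertion.

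Take $\zeta=q^n$. Every $w\in\zeta\Sigma^*\zeta$ belongs to both $Sq^{n-1}$ and $q^{n-1}S$. So for large $n$, all the maps $T_w$ and $U_w$ take values in $X_1$ and $Y_1$.

*The updates are rational.* Expand $\Phi=\sum_{\nu\ne0}g_\nu(x)y^\nu$. By Equation 5, each $g_\nu$ is a weighted homogeneous polynomial. By Lemma 3(c), their differentials at $0$ span the cotangent space. Hence each coordinate $x_i$ is a linear combination of the $g_\nu$ plus a polynomial in coordinates of lower weight. By induction on the weight, the $g_\nu$ generate $\mathbb C[x]$.

Compare coefficients of $y^\nu$ in Equation 4. Since $d\Phi$ is rational, $g_\nu(T_wx)$ is rational in $x$. Therefore $T_w$ is rational, and so is $U_w$ by symmetry. Their Jacobians are nonzero, so substituting them defines embeddings of the fields $\mathbb C(x)$ and $\mathbb C(y)$ into themselves.

*Each term satisfies Equation 4.* Let $\Delta f$ be the result of centering $f(T_wx,y)-f(x,U_wy)$ at the origin. Then $\Delta R$ is rational, and $\Delta\log Q_l=\log\tilde Q_l$ for a rational function $\tilde Q_l$. Since $\Delta\Phi=0$,

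$$\sum_l\beta_l\,d\log\tilde Q_l+d\Delta R=0.$$

The residue along an irreducible polynomial $\Pi$ is $\sum_l\beta_l\operatorname{ord}_\Pi\tilde Q_l$. It must vanish, and the $\beta_l$ are independent over $\mathbb Z$. So every $\tilde Q_l$ is constant. Hence $\Delta\log Q_l=0$ and $\Delta R=0$.

Now let $f$ be one of $Q_l$, $1/Q_l$ and $R$, with denominator $P$. Let $\Pi$ be an irreducible polynomial involving both $x$ and $y$. By the previous paragraph, $f(T_wx,y)$ and $f(x,U_wy)$ have the same order of pole along $\Pi$.

The numerator and denominator of $f$ are coprime in $\mathbb C(x)[y]$. They remain so after substituting $T_wx$, because a Bézout identity is preserved. So the order of pole of $f(T_wx,y)$ along $\Pi$ is $\operatorname{ord}_\Pi P(T_wx,y)$. The same argument applies to $U_w$.

Consequently $P(T_wx,y)/P(x,U_wy)$ has no irreducible factor involving both variables. That is, $\log P(T_wx,y)\equiv\log P(x,U_wy)$. Since $\log P$ vanishes when $x=0$ or $y=0$, this is Equation 7. □

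From here the argument resembles the linear one, because a polynomial in $(x,y)$ is a matrix of finite rank.

Take the marker $z=\zeta\zeta$. For a block $b=b'\zeta\zeta$, put $\tilde b=\zeta b'\zeta$, and extend this map to sequences of blocks by concatenation. Then $\zeta w=\tilde w\zeta$. Put $\xi_w=T_{\tilde w}0$ and $\eta_w=U_{\tilde w}0$, with $\xi_\phi=\eta_\phi=0$.

**Lemma 8** *If a real function $\Lambda$ on $\mathcal B_z^*$ satisfies $\partial\Lambda(w,v)=\Phi(\xi_w,\eta_v)$, then $e^\Lambda$ is a power product.*

**Proof** Define $r_j(\phi)=1$ and $r_j(wb)=r_j(w)P_j(\xi_w,\eta_b)$ for blocks $b$. Equation 7, applied to $\tilde v$ at the point $(\xi_w,\eta_b)$, gives

$$P_j(\xi_{wv},\eta_b)\,P_j(\xi_w,\eta_v)=P_j(\xi_w,\eta_{vb})\,P_j(\xi_v,\eta_b).$$

Induction on the number of blocks in $v$ yields

$$r_j(wv)=r_j(w)\,r_j(v)\,P_j(\xi_w,\eta_v).$$

This matrix has finite rank and $|P_j-1|<\frac12$, so $r_j$ is a stable linear series.

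Let $g=\Lambda-\sum_{j\ge1}\alpha_j\log r_j$. Then $\partial g(w,v)=(N/P_0)(\xi_w,\eta_v)$, which is bounded, and $g(\phi)=0$. The function $s=gr_0$ satisfies

$$s(wv)=r_0(w)r_0(v)\Big[\big(g(w)+g(v)\big)P_0(\xi_w,\eta_v)+N(\xi_w,\eta_v)\Big].$$

This matrix also has finite rank. So $s$ is a linear series and Equation 2 holds. □

**Theorem 9** *Every system of finite nonlinear rank has a marker $z$ and sequences of words $h^{(n)}$ and $t^{(n)}$ such that*

$$e^{\Lambda(w)}=\lim_{n\to\infty}\frac{p(h^{(n)}\,w\,t^{(n)})}{p(h^{(n)}\,t^{(n)})}$$

*exists and is a power product over $\mathcal B_z$. For every sequence of blocks $w$, whatever its length,*

$$\Big|\log p(w)-\sum_{j=1}^k\alpha_j\log r_j(w)-\frac{s(w)}{r_0(w)}\Big|\le3\sup|I|.$$

**Proof** The fixed pair of $q$ lies in $K\times K'$. Choose $h_*\in\mathcal H_0u$ and $t_*\in u'\mathcal T_0$ that $\xi$ and $\eta$ map to it. Choose words $v_n\to h_*$ and $t^{(n)}\to t_*$, and put $h^{(n)}=v_n\zeta$. The identity

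$$\log\frac{p(hwt)}{p(ht)}=\log p(w)+I(h,w)+I(hw,t)-I(h,t)$$

shows that the limit exists and that $|\Lambda-\log p|\le3\sup|I|$.

Put $t^*=\zeta t_*$, which $\eta$ also maps to the fixed point. Since $\zeta w=\tilde w\zeta$, the definition of $\Lambda$ gives

$$\partial\Lambda(w,v)=I(h_*\tilde w,\tilde vt^*)-I(h_*\tilde w,t^*)-I(h_*,\tilde vt^*)+I(h_*,t^*).$$

By Lemma 3(a) and the centering of $\Phi$, this equals $\Phi(\xi_w,\eta_v)$. Lemma 8 completes the proof. □

For an uncontrolled system, the probabilities of the blocks sum to one, so $\sum_be^{\Lambda(b)}<\infty$. The power products produced by Theorem 9 are then of exactly the kind that Theorem 1 realizes.

## 5 Models with One State Variable

When the history is summarized by a single number, the possibilities can be listed. The two cases correspond to the affine and projective algebras in Lie's classification of vector fields on a line.

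**Theorem 10** *If the nonlinear rank is at most one, then the marker in Theorem 9 can be chosen so that either*

*(i) $\Lambda$ is a linear series, or*

*(ii) $e^\Lambda=r^\alpha$ for a real number $\alpha$ and a positive linear series $r$ of rank at most two.*

**Proof** If $\Phi$ is a polynomial, then $\Lambda(wv)=\Lambda(w)+\Lambda(v)+\Phi(\xi_w,\eta_v)$ has finite rank, and (i) holds. This covers $d=0$. So assume $d=1$, and hence $e\ge1$.

The circle action grades $\mathfrak g$. The $X$-components $V$ of symmetries therefore form a finite-dimensional Lie algebra spanned by monomials. It contains $\partial_x$ and $x\partial_x$. It cannot contain $x^n\partial_x$ with $n\ge3$, since brackets would then give $x^2\partial_x$ and all higher powers.

By Lemma 6, there are homogeneous symmetries $Z_j$ with $Z_j(0)=\partial_{y_j}$. If $x$ has weight $\omega$, then the $X$-component of $Z_j$ is a multiple of $x^{1+\omega_j'/\omega}\partial_x$. Its $Y$-component is $\partial_{y_j}$ plus polynomial multiples of the $\partial_{y_i}$ with $\omega'_i>\omega'_j$.

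Suppose $x^2\partial_x$ does not occur. Then the $X$-component of each $Z_j$ vanishes. Since $Z_j\Phi$ is a polynomial, descending induction on weights shows that every $\partial_{y_j}\Phi$ is a polynomial. As $\Phi(x,0)=0$, the function $\Phi$ is a polynomial.

Suppose instead that some symmetry $\hat Z$ has $X$-component $x^2\partial_x$. Let $Z$ be a symmetry with zero $X$-component, and write $Z\Phi=f(x)+g(y)$. The bracket $[\hat Z,Z]$ also has zero $X$-component, with $x^2f'(x)$ in place of $f$. Repeating this would give unbounded degrees unless $f$ is constant. So $f$ is constant, and Lemma 3(c) gives $Z=0$.

Thus a symmetry is determined by its $X$-component. The $Z_j$ are then all proportional, so $e=1$, $\omega_1'=\omega$, and $Z_1=\partial_y+cx^2\partial_x$ with $c\ne0$. By Equation 5, $\Phi=\psi(xy)$ for some $\psi$. The condition $Z_1\Phi\equiv0$ reads

$$x(1+cxy)\,\psi'(xy)\equiv0.$$

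Hence $(1+cxy)\psi'(xy)$ is constant, and $\Phi=\alpha\log(1+cxy)$. Lemma 3(c) gives $\alpha\ne0$.

In dimension one the linearizing coordinates can be taken real, so $c$ and $\alpha$ are real. Take the balls small enough that $|cxy|<\frac12$. Then $r=e^{\Lambda/\alpha}$ satisfies $r(wv)=r(w)r(v)(1+c\,\xi_w\eta_v)$, which has rank at most two. □

## 6 Nonlinear Rank and Nonlinear Dimension

Consider two uncontrolled binary PSRs whose only state variable is $\pi=p(1|h)$. Both start at $\pi=1/2$ and remain in $[1/3,2/3]$.

| | after observing 0 | after observing 1 |
|---|---|---|
| System A | $3\pi/(3\pi+2)$ | $2/(5-3\pi)$ |
| System B | $\pi/2+1/6$ | $\pi/2+1/3$ |

System A is a two-letter relative of the continued-fraction process. System B is a linear learning model of Bush–Mosteller type (Karlin, 1953). Both have nonlinear dimension one, and their updates agree at the endpoints of the interval.

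**Theorem 11** *System A has nonlinear rank one and infinite linear dimension.*

**Proof** Write $\pi=a/(a+b)$. Observing 0 sends $(a,b)$ to $(a,\frac23(a+b))$, and observing 1 sends it to $(\frac23(a+b),b)$. In both cases the observation has probability $\frac23\,ab/(a'b')$, where $(a',b')$ is the new vector. Hence

$$p(t|h)=\Big(\frac23\Big)^{|t|}\frac{\pi(1-\pi)}{a_tb_t},$$

where $a_t$ and $b_t$ are nonzero linear forms in $(\pi,1-\pi)$ with nonnegative coefficients. Dividing by the value at $\pi=1/2$ gives

$$\frac{p(t|h)}{p(t)}=\frac{\pi(1-\pi)}{\big(\theta\pi+(1-\theta)(1-\pi)\big)\big(\theta'\pi+(1-\theta')(1-\pi)\big)},$$

with $\theta,\theta'\in[0,1]$ depending only on $t$. So the nonlinear rank is one.

For $n\ge2$, the columns of the tests $0^n$ are rational functions of $\pi$ with distinct poles. Infinitely many values of $\pi$ are reachable, so these columns are linearly independent. □

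In System A, $p(w)$ is within a constant factor of $r(w)^{-2}$, where $r(w)=(3/2)^{|w|/2}(a_w+b_w)$ is evaluated at $\pi=1/2$. This is case (ii) of Theorem 10 with $\alpha=-2$.

**Theorem 12** *System B has infinite nonlinear rank.*

**Proof** Put $\theta=3\pi-1$. The update is $\theta\mapsto(\theta+o)/2$, and $p(1|\theta)=(1+\theta)/3$. For an infinite sequence $\mathbf o=o_1o_2\cdots$, the limit

$$G_{\mathbf o}(\theta)=\lim_n\frac{p(o_1\cdots o_n|\theta)}{p(o_1\cdots o_n)}$$

is an entire function, given by a product of linear factors.

Put $N_n=\sum_{i\le n}o_i2^{i-1}$. The factor for step $n+1$ vanishes at $-2^n-N_n$ if $o_{n+1}=1$, and at $2^{n+1}-N_n$ otherwise. This zero determines $n$ and $o_1\cdots o_{n+1}$. So for distinct sequences, the derivative of $\log(G_{\mathbf o'}/G_{\mathbf o})$ has infinitely many poles.

Suppose the nonlinear rank is finite, and use the objects of Section 4. The state $\theta$ extends continuously to $\mathcal H$. No word has $\epsilon(w)=0$, so $t_*$ is a limit of words whose lengths tend to infinity. Passing to a subsequence gives $e^{I(h,t_*)}=G_{\mathbf o}(\theta(h))$ for some $\mathbf o$.

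Let $\bar\theta$ be the state fixed by $q$, and put $\lambda=2^{-|q|}$. Choose $v,v'\in\{\zeta0\zeta,\zeta1\zeta\}$ such that $v\mathbf o\ne\mathbf o$ and $c=\theta(h_*v')-\bar\theta\ne0$. Put $g=\log(G_{v\mathbf o}/G_{\mathbf o})$, $x=T_{v'}0$ and $y=U_v0$. Lemma 3(a), applied to the histories $h_*v'q^n$, gives

$$g(\bar\theta+c\lambda^n)-g(\bar\theta)=\Phi(T_q^nx,y).\tag{8}$$

The additive constant here is found by letting $n\to\infty$.

Expand the left side as $\sum_{l\ge1}g_lc^l\lambda^{ln}$. On the right, let $f_\mu$ be the component of $\Phi(\cdot,y)$ in the space $\mathcal P_\mu$ of Lemma 5. Then $f_\mu(T_q^nx)=c_\mu(n)\mu^n$ for a polynomial $c_\mu$.

Both expansions are asymptotic to every exponential order. A nonzero exponential polynomial is not $o(|\mu|^n)$ for any base $\mu$ occurring in it. So the expansions agree term by term. At $n=0$ this says that $f_\mu(x)=g_lc^l$ when $\mu=\lambda^l$, and that $f_\mu(x)=0$ for all other $\mu$.

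There is a rational $\gamma>0$ with $\deg\lambda^l=\gamma l$ whenever $g_l\ne0$. For small $\tau>0$, therefore,

$$g(\bar\theta+c\tau^\gamma)-g(\bar\theta)=\sum_\mu\tau^{\deg\mu}f_\mu(x)=\Phi(\delta_\tau x,y).$$

The right side has a rational derivative in $\tau$. Hence $g'$ is an algebraic function, and it cannot have infinitely many poles. This is a contradiction. □

In the linear theory, a finite summary of histories automatically gives a finite summary of tests, because row rank equals column rank. Theorem 12 shows that this fails for nonlinear models. One prediction summarizes every history of System B, yet no network of the kind in Section 2 computes $I(h,t)$ exactly from bounded embeddings of any dimension.

## 7 Conclusion and Future Work

We have derived nonlinear models from a factorization of the system-dynamics matrix alone. The factorization forces the system to forget, provides a predictive state with at most $m$ coordinates, and determines the form of the probabilities of sequences of blocks. Linear models remain the building blocks. Nonlinearity adds the freedom to raise them to powers and to exponentiate a ratio of two of them.

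Our results assume positive probabilities and bounded likelihood ratios, and they leave the dependence of the matrices on the individual blocks unrestricted. They do not provide an estimator of nonlinear dimension. Removing the first assumption would bring all linear PSRs into the same theory. It would also be useful to know whether an approximate factorization forces an approximate power product, and whether spectral methods can learn the exponents together with the linear series.
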